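\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\f}{\mathbf f}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Singular Arcs of Generic Smooth\\ Average Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control-affine systems that depend on a random parameter, with an averaged terminal cost. The known feedback formula for their singular arcs requires an averaged Lie bracket to be nonzero, and it does not describe the set of singular times. We remove both limitations for generic data. Suppose that the controls take values in a polytope, that the parameter distribution has infinite support, and that the data are smooth in the state and continuous in the parameter. Then, for a residual set of dynamics and costs in the $C^\infty$ topology, every extremal control is smooth outside a closed countable set. Each complementary interval is a bang arc, or a singular arc given by an explicit feedback whose denominator never vanishes. The state dimension and the number of inputs are arbitrary. The same holds for data that are also smooth in the parameter, if the support has nonempty interior. For finitely supported distributions the statement is false.
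\end{abstract}

\section{Introduction}

When the parameters of a control system are uncertain, one open-loop control has to serve a whole family of dynamics, and it is natural to minimize the mean cost. This leads to {\em average}, {\em ensemble} or {\em Riemann--Stieltjes} optimal control problems. We consider the following one, called problem $(P)$:
\[
\min_u\ J[u]:=\int_\Omega g(x(T,\omega),\omega)\,d\mu(\omega),
\]
subject to
\begin{equation}\label{state}
\begin{cases}
\dot x(t,\omega)=f_0(x(t,\omega),\omega)+\sum_{i=1}^m u_i(t)f_i(x(t,\omega),\omega),\\
x(0,\omega)=x_0\in\R^n,\qquad u(t)\in U\quad\text{a.e. } t\in[0,T].
\end{cases}
\end{equation}

A maximum principle for average costs was proved by Bettiol and Khalil \cite{BK}; see \cite{Sca} for control-affine ensembles. For $m=1$, Aronna, de Lima Monteiro and Sierra \cite[Theorem V.2]{AMS} deduced that an optimal control is bang where the switching function $\Psi=\int_\Omega pf_1\,d\mu$ is nonzero, $p$ being the adjoint state. On singular arcs they obtained
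\begin{equation}\label{scalar}
u=-\frac{\int_\Omega p\,[f_0,[f_0,f_1]]\,d\mu}{\int_\Omega p\,[f_1,[f_0,f_1]]\,d\mu},
\end{equation}
{\em provided that the denominator is nonzero}. In \cite{AMS2} they treat vector controls under a commutativity assumption. These results do not say whether the proviso holds, or whether the zero set of $\Psi$ is made of arcs at all. Other information is available when the cost is changed. A Tikhonov term makes stationary controls Lipschitz \cite{AMaS}, and a generic linear term with coefficient in $L^\infty$ makes the minimizer bang-bang almost everywhere \cite{DW}.

For a single system these questions have generic answers. Singular extremals of a generic system have minimal order, by Bonnard and Kupka \cite{BoK} for one input and by Chitour, Jean and Tr\'elat \cite{CJT} for several. Boarotto and Sigalotti \cite{BS} proved that time-optimal controls of generic single-input systems are smooth outside a countable set, and \cite{BCS} covers an even number of inputs in a ball. Accumulations of switchings cannot be removed from extremals by genericity \cite{Kup}; see also \cite{Agr}. The proofs in \cite{BoK,CJT,BS,BCS} collect more relations among brackets than the phase space has dimensions, and then apply transversality. For an ensemble the phase space consists of profiles $\omega\mapsto(x(\omega),p(\omega))$. It has infinite dimension, so that count is not available.

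Here we prove a generic structure theorem for ensembles (Theorem \ref{main}). Let $U$ be a polytope and let $\mu$ have infinite support. For a residual set of data, smooth in $x$ and continuous in $\omega$, every extremal of $(P)$ consists of bang arcs and smooth singular arcs outside a closed countable set. On the singular arcs an explicit feedback holds with nonzero denominator. One residual set serves all initial states and horizons. In particular, for $m=1$ and generic data, formula \eqref{scalar} needs no proviso (Corollary \ref{cor}). We obtain the same result for data that are jointly smooth in $(x,\omega)$, when $\Omega$ is a box and $\supp(\mu)$ has interior points. Unlike \cite{BS,BCS}, we do not obtain an open set of data or a bound on the order of accumulation of the junctions.

Our feedbacks for several inputs are averaged versions of those in \cite{CJT}. The idea of producing new relations by differentiating old ones at accumulation points comes from \cite{CJT,BS,BCS}. We replace the dimension count by a count of {\em principal symbols} of relations. A nonzero symbol allows us to violate a relation by a fast oscillation of a small part of the ensemble, in the spirit of the category proof that generic smooth functions are nowhere analytic \cite{Mor}.

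Section \ref{prelim} fixes the assumptions, and Section \ref{noc} recalls the optimality conditions. Section \ref{generic} constructs the residual set. Section \ref{char} contains the characterization of the controls. Examples are given in Section \ref{examples} and conclusions in Section \ref{concl}.

\section{Preliminaries}\label{prelim}

A prime denotes the derivative in $x$, covectors are rows, and $[f,\tilde f]:=\tilde f'f-f'\tilde f$. The first component of $x\in\R^n$ is $x^1$, and $e_1$ is the first basis vector. We put $u_0:=1$. Countable sets may be finite or empty. A set is {\em residual} if its complement is a countable union of nowhere dense sets.

The {\em data} of $(P)$ are $\f=(f_0,\dots,f_m,g)$. For $r\in\mathbb N$ let
\[
\|\f\|_r:=\sup_{x,\omega}\frac{\sum_i|f_i(x,\omega)|}{1+|x|}
+\max_{|\alpha|\le r}\ \sup_{|x|\le r,\ \omega\in\Omega}|\partial^\alpha\f(x,\omega)|.
\]
We use two spaces of data on which all these norms are finite.
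\begin{itemize}
\item In $\D^c$, the data are $C^\infty$ in $x$, all $x$-derivatives are continuous on $\R^n\times\Omega$, and $\partial^\alpha$ acts on $x$.
\item In $\D^s$, the set $\Omega$ is a compact box in $\R^{n_0}$, the data are $C^\infty$ in $(x,\omega)$, and $\partial^\alpha$ acts on $(x,\omega)$.
\end{itemize}
Both are Fr\'echet spaces, so their residual subsets are dense. The following assumptions are referred to as {\bf (H0)} and {\bf (H1)}.
\begin{itemize}
\item[\bf (H0)] $\mu$ is a Borel probability measure on a complete separable metric space $\Omega$, $n,m\ge1$, and $U\subset\R^m$ is a compact convex polytope with nonempty interior.
\item[\bf (H1)] Either (i) $\D=\D^c$ and $\supp(\mu)$ is infinite, or (ii) $\D=\D^s$ and $\supp(\mu)$ has nonempty interior in $\R^{n_0}$, $n_0\ge1$.
\end{itemize}
They are in force in Sections \ref{noc}--\ref{char}.

\section{Necessary optimality conditions}\label{noc}

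To every control, optimal or not, we associate the adjoint state
\begin{equation}\label{adjoint}
-\dot p=p\sum_{i=0}^m u_if_i'(x,\omega),\qquad p(T,\omega)=-g'(x(T,\omega),\omega).
\end{equation}
A {\em marked process} is a tuple $z=(x_0,T,u,t)$, where $0\le t\le T$ and $u:[0,\infty)\to U$ is measurable. Controls carry the weak-$*$ topology of $L^\infty$. The set $\Z_j$ of marked processes with $|x_0|\le j$ and $T\le j$ is compact and metrizable. We write $x(z,\omega)$ and $p(z,\omega)$ for the state and adjoint state at time $t$, and
\[
\xi(z,\omega):=\big(f_0^1,\dots,f_m^1\big)(x(z,\omega),\omega)\in\R^{m+1}.
\]

\begin{lemma}\label{cont}
The maps $x,p,\xi$ are continuous in $(\f,z,\omega)\in\D\times\Z_j\times\Omega$. They are bounded on $\Z_j\times\Omega$, locally uniformly in $\f$.
\end{lemma}

\begin{proof}
The bounds follow from Gr\"onwall's inequality. Along a convergent sequence of triples $(\f,z,\omega)$, the solutions of \eqref{state} and \eqref{adjoint} on $[0,j]$ are bounded and equi-Lipschitz. The equations are affine in $u$, so each uniform limit solves the limit equations. These have a unique solution.
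\end{proof}

\begin{definition}
The {\em switching function} $\Psi=(\Psi_1,\dots,\Psi_m)$ and the {\em maximizing face} of a control are
\[
\Psi_i(t):=\int_\Omega p\,f_i\,d\mu,\qquad F(t):=\argmax_{v\in U}\Psi(t)\cdot v.
\]
The control is an {\em extremal} if $u(t)\in F(t)$ for a.e.\ $t\in[0,T]$.
\end{definition}

By Lemma \ref{cont} and dominated convergence, $J$ is weak-$*$ continuous, so $(P)$ has a solution. The derivative of $J[u+\theta(v-u)]$ at $\theta=0$ equals $-\int_0^T\Psi\cdot(v-u)\,dt$. Hence every global minimizer, and every $W^{1,1}$-local minimizer in the sense of \cite{BK,AMS}, is an extremal.

Let $I=i_1\dots i_\ell$ be a possibly empty word in $\{0,\dots,m\}$, of length $|I|=\ell$. The {\em averaged brackets} are
\[
h_{Iij}(z):=\int_\Omega p\,[f_{i_1},[\dots,[f_{i_\ell},[f_i,f_j]]\dots]]\,d\mu,
\]
with the integrand evaluated along $z$. They are continuous on each $\D\times\Z_j$. When $x_0,T,u$ are fixed, we regard them as functions of $t$. For a smooth vector field $b$ one has $\frac d{dt}(pb)=\sum_iu_i\,p[f_i,b]$. By Fubini's theorem, $\Psi$ and the averaged brackets are therefore Lipschitz, and a.e.
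\begin{equation}\label{dyn}
\dot\Psi_j=\sum_{i=0}^mu_ih_{ij},\qquad \dot h_{Iij}=\sum_{k=0}^mu_kh_{kIij}.
\end{equation}

\section{Generic properties of averaged brackets}\label{generic}

\subsection{Relations and their symbols}

Let $\Bbbk\subset\R$ be the countable field generated by the coordinates of the vertices of $U$. For each word $I$ and $0\le i<j\le m$, introduce an indeterminate $X_{Iij}$ of {\em level} $|I|$. Let $\F_\ell$ be the countable field of rational functions over $\Bbbk$ in the indeterminates of level at most $\ell$. We say that $\varphi\in\F_\ell$ is {\em defined at} $z$ if its denominator is nonzero at $X=h(z)$, and we write $\varphi(z)$ for its value.

Define derivations by $D_kX_{Iij}:=X_{kIij}$. For a vector $Y=(Y^0,\dots,Y^m)$ of numbers or rational functions, put $D_Y:=\sum_kY^kD_k$. By \eqref{dyn},
\begin{equation}\label{chainrule}
\dot\varphi=\sum_{k=0}^mu_k\,D_k\varphi\quad\text{a.e. where $\varphi$ is defined.}
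\end{equation}
The {\em symbol of level $\ell$} of $\varphi\in\F_\ell$ at $z$ is the following real polynomial in $\xi,\eta\in\R^{m+1}$:
\[
\sigma_\ell\varphi(\xi,\eta):=\sum_{|I|=\ell,\ i<j}\frac{\partial\varphi}{\partial X_{Iij}}(z)\;\xi^I(\xi_i\eta_j-\xi_j\eta_i),
\qquad \xi^I:=\xi_{i_1}\cdots\xi_{i_\ell}.
\]
The map $\sigma_\ell$ obeys the Leibniz rule and vanishes on functions of lower level. If $\varphi\in\F_\ell$ and $Y\in\F_\ell^{m+1}$ are defined at $z$, the chain rule gives
\begin{equation}\label{symb}
\sigma_{\ell+1}(D_Y\varphi)=(Y(z)\cdot\xi)\,\sigma_\ell\varphi.
\end{equation}
These rules also hold for rational functions with real coefficients.

\subsection{Construction of the residual set}

We first show that, generically, a nonzero polynomial is always detected by some member of the ensemble. This step needs the support to be infinite.

\begin{lemma}\label{rich}
For $\f$ in a residual subset of $\D$, the following holds. For every marked process $z$ and every nonzero real polynomial $P$ on $\R^{m+1}$, there is $\omega\in\supp(\mu)$ with
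\[
p^1(z,\omega)\,P(\xi(z,\omega))\ne0.
\]
\end{lemma}

\begin{proof}
Fix $j\ge1$ and $\lambda\in\mathbb Z^{m+1}$. Let $\mathcal K$ be the compact set of pairs $(z,P)$ such that $z\in\Z_j$, the degree and the coefficients of $P$ are bounded by $j$, and $|P(\lambda)|\ge1/j$. These countably many sets cover all pairs in the statement. Let $\mathcal A$ be the set of data for which $p^1P(\xi)$ vanishes on $\supp(\mu)$ for some pair in $\mathcal K$. It is closed by Lemma \ref{cont}. It suffices to approximate any $\f$, in any norm $\|\cdot\|_r$, by data outside $\mathcal A$.

Put $M:=\|\f\|_0+\sum_i|\lambda_i|+1$. Choose a closed ball $B$ whose interior contains the trajectories associated with $\Z_j$ for every system satisfying $\sum_i|f_i|\le M(1+|x|)$ on $B$. Fix $\zeta\in C_c^\infty(\R^n)$ equal to $1$ near $B$.

For a single system $\e=(f_0,\dots,f_m,g)$, independent of $\omega$, let $\Theta(\e;z,P)$ be the value of $p^1P(\xi)$. Set
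\[
\e^\theta:=(1-\theta)\e+\theta\,(\lambda_0e_1,\dots,\lambda_me_1,-x^1),\qquad0\le\theta\le1.
\]
Suppose that $\e$ is polynomial and satisfies the bound on $B$. By analytic dependence of solutions on parameters, $\theta\mapsto\Theta(\e^\theta;z,P)$ is analytic on $[0,1]$. For $(z,P)\in\mathcal K$ it is not identically zero, because its value at $1$ is $P(\lambda)$.

{\it Case (i).} By the Arzel\`a--Ascoli theorem, there is a sequence of distinct points $\omega\in\supp(\mu)$ along which $\f(\cdot,\omega)$ converges locally in $C^\infty$. Let $\e$ be a polynomial system close to the limit in $C^r(\supp\zeta)$. By analyticity and compactness of $\mathcal K$, there are arbitrarily small $\theta_1,\dots,\theta_q$ such that, for each $(z,P)\in\mathcal K$, some $\Theta(\e^{\theta_i};z,P)$ is nonzero. Take $q$ points $\omega_1,\dots,\omega_q$ far along the sequence. Take continuous functions $\chi_i:\Omega\to[0,1]$ with disjoint supports and $\chi_i(\omega_i)=1$. The data
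\[
\f+\zeta(x)\sum_{i=1}^q\chi_i(\omega)\big(\e^{\theta_i}(x)-\f(x,\omega_i)\big)
\]
are as close to $\f$ in $\|\cdot\|_r$ as we wish. At $\omega_i$ they coincide on $B$ with $\e^{\theta_i}$, so they are not in $\mathcal A$.

{\it Case (ii).} After a small perturbation, $\f$ is polynomial on $B\times\Omega$. Choose a segment $\omega(s)=\omega(0)+(s,0,\dots,0)$, $0\le s\le s_0$, in $\supp(\mu)$. Write
\[
\Theta(\theta,s):=\Theta\big(\f(\cdot,\omega(s))^\theta;z,P\big).
\]
All derivatives in $(\theta,s)$ are continuous in $(\theta,s,z,P)$, by the proof of Lemma \ref{cont} applied to the variational equations. By analyticity and compactness, there is $q$ such that $\max_{i\le q}|\partial_\theta^i\Theta(0,0)|$ has a positive lower bound on $\mathcal K$. Taylor's formula and the equivalence of norms on polynomials of degree at most $q$ give $c>0$ such that
\begin{equation}\label{lower}
\max_{0\le\theta\le\delta}|\Theta(\theta,0)|\ge c\,\delta^q\qquad\text{for all small $\delta$ and all }(z,P)\in\mathcal K.
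\end{equation}
Let $\delta:=N^{-r-1}$ and $\theta_N(\omega):=\delta\sin^2(N\omega^1)$, where $\omega^1$ is the first coordinate of $\omega$. The data $\f_N:=\f+\zeta\,(\f^{\theta_N(\omega)}-\f)$ tend to $\f$ in $\|\cdot\|_r$.

Suppose that $\f_N\in\mathcal A$, with corresponding pair $(z,P)$. For each $\theta\in[0,\delta]$, the function $\Theta(\theta,\cdot)$ then has a zero in every subinterval of $[0,s_0]$ of length $\pi/N$. Rolle's theorem gives $|\Theta(\theta,0)|\le C_kN^{-k}$ for each fixed $k$, with $C_k$ independent of $N,\theta,z,P$. For $k>q(r+1)$ and large $N$, this contradicts \eqref{lower}.
\end{proof}

The next result takes the place of the transversality theorem.

\begin{proposition}\label{nochain}
There is a residual set $\G\subset\D$ with the following property. Let $\f\in\G$, and let $\varphi\in\F_\ell$ and $Y\in\F_\ell^{m+1}$ be defined at a marked process $z$. If $Y(z)\ne0$ and $\sigma_\ell\varphi\ne0$ at $z$, then $(D_Y^k\varphi)(z)\ne0$ for some $k\ge0$.
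\end{proposition}

\begin{proof}
{\it Step 1: reduction to closed sets.} Choose a countable dense subset $\Omega_*$ of $\supp(\mu)$. In case (ii) we choose it among the points $\omega_*$ with
\begin{equation}\label{mass}
\liminf_{\rho\to0}\rho^{-n_0}\mu\{|\omega-\omega_*|\le\rho\}>0.
\end{equation}
This is possible because \eqref{mass} holds $\mu$-a.e., by the differentiation theorem for Radon measures.

Fix $\ell,\varphi,Y$, and let $Q$ be the product of the denominators of $\varphi$ and of the entries of $Y$. Fix also $j\ge1$, $\omega_*\in\Omega_*$ and a basis vector $\eta$ of $\R^{m+1}$. Let $\mathcal B$ be the set of data for which some $z\in\Z_j$ satisfies
\begin{equation}\label{bad}
|Q(z)|\ge\frac1j,\qquad
\big|p^1\,(Y(z)\cdot\xi)\,\sigma_\ell\varphi(\xi,\eta)\big|\ge\frac1j,\qquad
(D_Y^k\varphi)(z)=0\ \text{ for all }k.
\end{equation}
Here $p^1$ and $\xi$ are evaluated at $(z,\omega_*)$. There are countably many sets $\mathcal B$, and they are closed by Lemma \ref{cont}. If $\f$ has the property in Lemma \ref{rich} and violates the proposition, it belongs to one of them. Indeed, apply that lemma to $P(\xi)=(Y(z)\cdot\xi)\sigma_\ell\varphi(\xi,\eta)$ for a suitable $\eta$, and use continuity in $\omega$. It remains to prove that $\mathcal B$ has empty interior.

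{\it Step 2: the perturbation.} Suppose that $\mathcal B$ contains an open $\|\cdot\|_r$-ball centered at $\f$, with $r\ge2$. Let $B$ be a closed ball whose interior contains all trajectories associated with $\Z_j$ and these data. Let $\zeta\in C_c^\infty(\R^n)$ equal $1$ near $B$.

In case (i) we may assume that $\f(\cdot,\omega)=\f(\cdot,\omega_*)$ on $B$ for all $\omega$ in a neighborhood $V$ of $\omega_*$. To achieve this, add $\zeta\tilde\chi(\omega)(\f(\cdot,\omega_*)-\f(\cdot,\omega))$ to $\f$, where $\tilde\chi:\Omega\to[0,1]$ is continuous, equals $1$ near $\omega_*$ and has small support. We then let $\chi_N:\Omega\to[0,1]$ be a fixed continuous function supported in $V$ with value $1$ at $\omega_*$.

In case (ii) we let $\chi_N(\omega):=\chi(N^2(\omega-\omega_*))$, where $\chi\in C_c^\infty(\R^{n_0};[0,1])$ equals $1$ near $0$.

In both cases there is $q$ such that $\mu_N:=\int\chi_N\,d\mu\ge N^{-q}$ for large $N$. Choose $k\ge2$ so large that $L:=\ell+k+1\ge2q+2r+4$, and put $\varepsilon_N:=N^{1/2-L}/\mu_N$. Define $\f_N$ by keeping $g$ and replacing each $f_i$ with
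\[
f_i+\eta_i\,\varepsilon_N\,\chi_N(\omega)\,\zeta(x)\sin(Nx^1)\,e_1.
\]
Then $\|\f_N-\f\|_r=O(\varepsilon_NN^{2r})\to0$. Thus, for large $N$, the data $\f_N$ satisfy \eqref{bad} at some $z_N\in\Z_j$. From now on all quantities refer to $(\f_N,z_N)$.

{\it Step 3: the averaged brackets.} For $\omega\in\supp\chi_N$, the systems $\f_N(\cdot,\omega)$ and $\f_N(\cdot,\omega_*)$ are bounded in $C^2(B)$ and differ by $O(N^{-2})$ in $C^1(B)$. By Gr\"onwall's inequality, $x,p,\xi$ vary by $O(N^{-2})$ over $\supp\chi_N$. In particular, the phase $Nx^1$ varies by $o(1)$.

Let $|I|\le L$. The bracket in $h_{Iij}$ is a sum of products of derivatives of the vector fields, of total order $|I|+1$. Expand it in powers of the perturbation.
\begin{itemize}
\item Terms without a perturbation factor are $O(1)$.
\item Terms with at least two such factors are $O(\varepsilon_N^2N^{L+1})=o(1)$.
\item Terms with exactly one such factor are $O(\chi_N\varepsilon_NN^{|I|})$, unless all derivatives fall on the sine.
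\end{itemize}
By induction on $|I|$, the remaining terms add up to
\[
\chi_N\varepsilon_NN^{|I|+1}\,\xi^I(\xi_i\eta_j-\xi_j\eta_i)\,\sin^{(|I|+1)}(Nx^1)\,e_1.
\]
Here $\xi$ is computed with the unperturbed fields, which changes it by $o(1)$. Multiplying by $p$ and integrating, we obtain
\begin{equation}\label{asym}
h_{Iij}=O(1)+N^{|I|-\ell-k+1/2}\Big(p^1\xi^I(\xi_i\eta_j-\xi_j\eta_i)\sin^{(|I|+1)}(Nx^1)+o(1)\Big),
\end{equation}
with $x^1,p^1,\xi$ evaluated at $\omega_*$.

{\it Step 4: two consecutive relations.} Give weight $i$ to the indeterminates of level $\ell+i$, for $i\ge1$. By induction, $D_Y^k\varphi$ is a polynomial of weight at most $k$ in these indeterminates. Its coefficients lie in $\F_\ell$ and have powers of $Q$ as denominators. By \eqref{bad} and \eqref{asym}, the coefficients and the variables of weight less than $k$ stay bounded. The variables of weight $k$ enter linearly. Hence \eqref{symb} and \eqref{asym} give
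\[
N^{-1/2}D_Y^k\varphi=p^1(Y\cdot\xi)^k\,\sigma_\ell\varphi(\xi,\eta)\,\sin^{(L)}(Nx^1)+o(1).
\]
In $D_Y^{k+1}\varphi$ the variables of weight $k+1$ enter linearly. Every other monomial contains at most one variable of weight $k$, since $2k>k+1$, and so it is $O(N^{1/2})$. Therefore
\[
N^{-3/2}D_Y^{k+1}\varphi=p^1(Y\cdot\xi)^{k+1}\,\sigma_\ell\varphi(\xi,\eta)\,\sin^{(L+1)}(Nx^1)+o(1).
\]
The factors $p^1$, $Y\cdot\xi$ and $\sigma_\ell\varphi(\xi,\eta)$ are bounded, so by \eqref{bad} each is bounded away from zero. Both left-hand sides vanish. Thus $\sin(Nx^1)$ and $\cos(Nx^1)$ both tend to zero, which is impossible.
\end{proof}

\subsection{Counting symbols}

Fix $x_0$, $T$ and a control $u$, and let $K\subset[0,T]$. A {\em direction of $K$ at $t\in K$} is a limit
\[
y=\lim_{k\to\infty}\frac1{t_k-t}\int_t^{t_k}(1,u(\tau))\,d\tau\in\{1\}\times U,\qquad t_k\in K\setminus\{t\},\quad t_k\to t.
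\]
Directions exist at every non-isolated point of $K$. The directions of a subset of $K$ are directions of $K$. By \eqref{chainrule},
\begin{equation}\label{secant}
\varphi=0\text{ on }K\quad\Longrightarrow\quad (D_y\varphi)(t)=0\ \text{ for every direction $y$ of $K$ at $t$}.
\end{equation}
To {\em shrink} an uncountable set will mean to pass to an uncountable subset without isolated points. Such a subset is obtained by keeping only the condensation points. If one of finitely many alternatives holds at each point, we can shrink the set so that the same alternative holds throughout.

\begin{lemma}\label{count}
Let $\f\in\G$. There do not exist an uncountable set $K\subset[0,T]$, integers $c\ge1$ and $\ell\ge0$, and elements $Y_1,\dots,Y_c\in\F_\ell^{m+1}$ and $\varphi_1,\dots,\varphi_c\in\F_\ell$ defined on $K$, such that at every $t\in K$:
\begin{itemize}
\item[(a)] $Y_1,\dots,Y_c$ are linearly independent, and their span contains all directions of $K$;
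\item[(b)] $\varphi_1,\dots,\varphi_c$ vanish, and their symbols of level $\ell$ are linearly independent over $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that such configurations exist, and let $c$ be their least size. We claim that, in every configuration of size $c$, the matrix $M_{ab}:=D_{Y_a}\varphi_b$ vanishes at all but countably many points of $K$.

Otherwise, shrink $K$ so that $M$ has constant rank $\rho\ge1$ and one fixed minor of order $\rho$ is nonzero. After relabeling, this is the minor with $a,b\le\rho$. By (a) and \eqref{secant}, $\rho<c$. For $a>\rho$, Cramer's rule gives $\lambda_{ai}\in\F_{\ell+1}$, defined on $K$, such that
\[
\tilde Y_a:=Y_a-\sum_{i\le\rho}\lambda_{ai}Y_i
\quad\text{satisfies}\quad D_{\tilde Y_a}\varphi_b\equiv0\quad\text{for } b\le\rho.
\]
On $K$, these $c-\rho$ vectors form a basis of the space of $y\in\operatorname{span}(Y_1,\dots,Y_c)$ with $D_y\varphi_b=0$ for all $b$. By \eqref{secant} they satisfy (a). Moreover, the functions
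\[
\tilde\varphi_b:=D_{\tilde Y_c}\varphi_b\in\F_{\ell+1},\qquad b>\rho,
\]
vanish on $K$.

To compute their symbols, fix $t\in K$. There are real numbers $\gamma_{bi}$ such that $\hat\varphi_b:=\varphi_b-\sum_{i\le\rho}\gamma_{bi}\varphi_i$ satisfies $(D_{Y_a}\hat\varphi_b)(t)=0$ for all $a$. We have the identity
\[
\tilde\varphi_b=D_{\tilde Y_c}\hat\varphi_b=D_{Y_c}\hat\varphi_b-\sum_{i\le\rho}\lambda_{ci}D_{Y_i}\hat\varphi_b.
\]
In the Leibniz rule, the symbols of the $\lambda_{ci}$ are multiplied by zero. So \eqref{symb} gives
\[
\sigma_{\ell+1}\tilde\varphi_b=(\tilde Y_c\cdot\xi)\Big(\sigma_\ell\varphi_b-\sum_{i\le\rho}\gamma_{bi}\,\sigma_\ell\varphi_i\Big),\qquad b>\rho.
\]
These polynomials are linearly independent. We have built a configuration of size $c-\rho$, contrary to minimality. This proves the claim.

Remove from $K$ the countable set where $M\ne0$. By \eqref{symb}, the vectors $Y_a$ and the functions $D_{Y_1}\varphi_b$ form a configuration of size $c$ and level $\ell+1$, to which the claim applies again. By induction, all $D_{Y_1}^k\varphi_1$ vanish on $K$ outside a countable set. This contradicts Proposition \ref{nochain}.
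\end{proof}

\section{Control characterization}\label{char}

We first attach a feedback to each face $F$ of $U$ of dimension $d\ge1$, including $U$ itself. Let $V_F\subset\R^{m+1}$ be the linear span of $\{1\}\times F$. Fix a basis $v_0,\dots,v_d\in\Bbbk^{m+1}$ of $V_F$ such that the zeroth coordinate is $1$ for $v_0$ and $0$ for the other vectors. We identify $u\in F$ with the vector $(u^1,\dots,u^d)$ given by $(1,u)=v_0+\sum_ju^jv_j$. Consider the skew form
\[
\Gamma(y,\tilde y):=\sum_{i<j}X_{ij}\,(y_i\tilde y_j-y_j\tilde y_i),
\]
and put, for $1\le i,j\le d$,
\[
G_{ij}:=\Gamma(v_i,v_j),\qquad b_j:=\Gamma(v_0,v_j),\qquad\psi_j:=(0,\Psi)\cdot v_j.
\]
On any interval where $u\in F$ a.e., equation \eqref{dyn} becomes
\begin{equation}\label{psi}
\dot\psi=b-Gu.
\end{equation}

If $d$ is {\em even}, we define the denominator and the feedback by
\begin{equation}\label{even}
\Delta_F:=\det G,\qquad\nu_F:=G^{-1}b.
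\end{equation}
If $d$ is {\em odd}, let $\kappa_j$ be $(-1)^{j+1}$ times the Pfaffian of $G$ with row and column $j$ removed, with $\kappa=1$ when $d=1$. Then $G\kappa=0$, and $\kappa\ne0$ exactly when $G$ has rank $d-1$. Put $s:=\kappa\cdot b$ and $\beta:=(D_{v_1}s,\dots,D_{v_d}s)$. We define $\Delta_F$ and $\nu_F$ by
\begin{equation}\label{odd}
\Delta_F:=\beta\cdot\kappa,\qquad G\nu_F+\theta\beta=b,\qquad\beta\cdot\nu_F=-D_{v_0}s.
\end{equation}
When $\Delta_F\ne0$, this square linear system has a unique solution $(\nu_F,\theta)$. Indeed, multiplying the first equation by $\kappa$ gives $\theta=s/\Delta_F$, and $\beta$ does not annihilate $\ker G=\R\kappa$.

For $m=1$, with the standard basis, we get $s=h_{01}$, $\Delta_U=h_{101}$ and $\nu_U=-h_{001}/h_{101}$. This is formula \eqref{scalar}.

Given an extremal, let $S_F:=\{t\in[0,T]:F(t)=F\}$. Let $S_F^*$ be the set of $t\in S_F$ at which $\Delta_F\ne0$, $\nu_F$ lies in the relative interior of $F$ and, if $d$ is odd, $s=0$. We have $\psi=0$ on $S_F$. Since $U$ has finitely many vertices and $\Psi$ is continuous, each point of $S_F$ has a neighborhood on which $F(t)\subset F$. Equation \eqref{psi} holds on that neighborhood.

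\begin{lemma}\label{nondeg}
If $\f\in\G$, then $S_F\setminus S_F^*$ is countable for every extremal.
\end{lemma}

\begin{proof}
Suppose that $K\subset S_F\setminus S_F^*$ is uncountable. Shrink it so that $\Gamma|_{V_F}$ has constant rank, with one fixed nonzero principal minor of that order. Let $W$ be the span of the corresponding basis vectors, and let $c:=d+1-\dim W$. By \eqref{psi}, each direction of $K$ has the form $y=v_0+\sum_ju^jv_j$ with $u\in F$ and $Gu=b$. It follows that $y\in\ker\Gamma|_{V_F}$. Hence $c\ge1$, and $G$ has the same rank as $\Gamma|_{V_F}$.

Add to each of the $c$ basis vectors outside $W$ the unique $W$-valued rational function that makes it identically $\Gamma$-orthogonal to $W$. This gives $Y_1,\dots,Y_c\in\F_0^{m+1}$. On $K$ they form a basis of $\ker\Gamma|_{V_F}$, so they satisfy (a) of Lemma \ref{count}. Write
\[
y\wedge\tilde y:=(y\cdot\xi)(\tilde y\cdot\eta)-(\tilde y\cdot\xi)(y\cdot\eta).
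\]
This embeds $\Lambda^2\R^{m+1}$ in the polynomials. The symbol of $Y_a$ takes values in $W$, so the Leibniz rule gives
\begin{equation}\label{wedge}
\sigma_0\Gamma(Y_a,Y_b)=Y_a\wedge Y_b,\qquad\Gamma(w,\sigma_0Y_a)=Y_a\wedge w\quad\text{for } w\in W.
\end{equation}

{\it The corank.} The $c(c-1)/2$ functions $\Gamma(Y_a,Y_b)$, $a<b$, vanish on $K$ and have independent symbols. Lemma \ref{count} forces $c(c-1)/2<c$. Since $\dim W$ is even, $c=1$ for even $d$ and $c=2$ for odd $d$.

{\it The facets.} For each facet $F'$ of $F$, fix a nonzero linear form $\lambda$ on $V_F$, with coefficients in $\Bbbk$, that vanishes on $\{1\}\times F'$. Suppose that one such $\lambda$ annihilates $\ker\Gamma|_{V_F}$ on an uncountable subset of $K$. At each point of that subset, $\lambda|_W=\Gamma(w,\cdot)$ for some nonzero $w\in W$. By \eqref{wedge}, $\sigma_0\lambda(Y_1)=Y_1\wedge w$. Then Lemma \ref{count} is contradicted by $\lambda(Y_1)$ if $c=1$, and by the pair $\lambda(Y_1)$, $\Gamma(Y_1,Y_2)$ if $c=2$. We may thus shrink $K$ so that none of the forms $\lambda$ annihilates the kernel at any point.

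{\it Even $d$.} Here $G$ is invertible, and the kernel is spanned by the direction $y$, whose coordinates are $u=\nu_F$. So $\nu_F$ lies in $F$ and on none of its facets. This gives $K\subset S_F^*$, a contradiction.

{\it Odd $d$.} Here $\kappa\ne0$ and $s=\kappa\cdot Gu=0$ on $K$. The kernel is spanned by $y$ and $\sum_j\kappa_jv_j$. The entries of $b$ and the upper triangular entries of $G$ have independent symbols, and $\partial s/\partial b=\kappa\neq0$. Hence $\sigma_0s\ne0$. By \eqref{secant}, $D_ys=0$.

Where $\Delta_F=0$, both $D_{Y_1}s$ and $D_{Y_2}s$ therefore vanish. Their symbols $(Y_a\cdot\xi)\sigma_0s$ are independent, so Lemma \ref{count} allows only countably many such points. Shrink $K$ so that $\Delta_F\ne0$. Then $(u,0)$ solves the system in \eqref{odd}, and $\nu_F=u\in F$. Moreover, every direction of $K$ is a multiple of the nonzero vector
\[
Y:=(D_{Y_2}s)\,Y_1-(D_{Y_1}s)\,Y_2\in\F_1^{m+1}.
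\]
Since $K$ does not meet $S_F^*$, the point $\nu_F$ lies on a facet. After shrinking, $\lambda(Y)=0$ on $K$ for one of our forms. But
\[
\sigma_1\lambda(Y)=\Big(\big(\lambda(Y_1)Y_2-\lambda(Y_2)Y_1\big)\cdot\xi\Big)\,\sigma_0s\ne0,
\]
because $\lambda$ does not annihilate the kernel. This contradicts Lemma \ref{count}, applied to the single vector $Y$ and the single function $\lambda(Y)$.
\end{proof}

The next lemma prevents $S_F^*$ from being a Cantor set. It holds for all data.

\begin{lemma}\label{interior}
If $t_*\in S_F^*$ is a limit of points of $S_F^*$ from both sides, then $t_*$ is an interior point of $S_F^*$.
\end{lemma}

\begin{proof}
Work on a neighborhood of $t_*$ where $F(t)\subset F$, $\Delta_F$ is bounded away from zero, and $\nu:=\nu_F$ stays in a compact subset of the relative interior of $F$. The constants below depend only on this neighborhood. Put
\[
w:=u-\nu,\qquad H(t):=\max_{v\in F}\psi(t)\cdot(v-\nu(t)).
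\]
Then $H$ is Lipschitz and comparable to $|\psi|$. For a.e.\ $t$, the function $H(\cdot)-\psi(\cdot)\cdot(u(t)-\nu(\cdot))$ has a minimum at $t$. Hence
\[
\dot H=\dot\psi\cdot w+O(H)\quad\text{a.e.}
\]

If $d$ is even, then $\dot\psi=-Gw$. Since $G$ is skew, $\dot H=O(H)$. Gr\"onwall's inequality gives $H=0$ near $t_*$.

If $d$ is odd, \eqref{chainrule}, \eqref{psi} and \eqref{odd} give $\dot\psi=(s/\Delta_F)\beta-Gw$ and $\dot s=\beta\cdot w$. Consequently
\begin{equation}\label{energy}
\frac d{dt}\Big(H-\frac{s^2}{2\Delta_F}\Big)=O(H+s^2),\qquad
\frac d{dt}(\kappa\cdot\psi)=s+O(H).
\end{equation}
Take $t_1<t_*<t_2$ in $S_F^*$ with $\tau:=t_2-t_1$ small. Both $H$ and $s$ vanish at $t_1$ and $t_2$. Let $\bar s:=\max_{[t_1,t_2]}|s|$. The first relation in \eqref{energy} gives $\max H\le C\bar s^2+C\tau\max H$. For small $\tau$ we deduce
\begin{equation}\label{Hest}
H=O(\bar s^2),\qquad H=\frac{s^2}{2\Delta_F}+O(\tau\bar s^2)\qquad\text{on }[t_1,t_2].
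\end{equation}
Suppose that $\bar s>0$, and let $(t_3,t_4)\subset(t_1,t_2)$ be a component of $\{s\ne0\}$ on which $\bar s$ is attained. By \eqref{Hest}, $\psi=O(\tau\bar s^2)$ at $t_3$ and $t_4$. Integrating the second relation in \eqref{energy} gives $\int_{t_3}^{t_4}|s|\,dt=O(\tau\bar s^2)$. On the other hand, $s$ is Lipschitz and vanishes at $t_3$, so this integral is at least $\bar s^2/C$. For small $\tau$ this is a contradiction. Thus $s=H=0$ on $[t_1,t_2]$.

In both cases $\psi=0$ near $t_*$. Together with $F(t)\subset F$, this gives $F(t)=F$ there, and the lemma follows.
\end{proof}

\begin{theorem}[Generic characterization of extremal controls]\label{main}
Let {\bf (H0)} and {\bf (H1)} hold. There is a residual set $\G\subset\D$ with the following property. For all $\f\in\G$, $x_0\in\R^n$ and $T>0$, and for every extremal $u$ of $(P)$, there is a closed countable set $E\subset[0,T]$ such that the maximizing face is constant on each component of $[0,T]\setminus E$. On a component with face $F$:
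\begin{itemize}
\item[(i)] if $F$ is a vertex, then $u$ equals that vertex a.e.;
\item[(ii)] otherwise $\Delta_F$ vanishes nowhere, the feedback $\nu_F$ given by \eqref{even} or \eqref{odd} is a $C^\infty$ function of time with values in the relative interior of $F$, and $u=\nu_F$ a.e.
\end{itemize}
In particular, this applies to every global minimizer and every $W^{1,1}$-local minimizer.
\end{theorem}

\begin{proof}
Take $\G$ from Proposition \ref{nochain}. If $F$ is a vertex, let $O_F:=\{t:F(t)=F\}$, which is open in $[0,T]$. For the other faces, let $O_F$ be the interior of $S_F^*$. A subset of $\R$ has only countably many points that are isolated on one side. By Lemmas \ref{nondeg} and \ref{interior}, each $S_F\setminus O_F$ is therefore countable. Hence
\[
E:=[0,T]\setminus\bigcup_FO_F
\]
is closed and countable. The sets $O_F$ are open and disjoint, so each component of the complement of $E$ lies in one of them.

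Assertion (i) is the maximum condition. In case (ii) we have $\psi=0$ on $O_F$, and also $s=0$ if $d$ is odd. Differentiating gives $Gu=b$ a.e.\ and, for odd $d$, $D_{v_0}s+\beta\cdot u=0$ a.e. So $u=\nu_F$ a.e. Finally, if all averaged brackets are $C^k$ on $O_F$, then so is $\nu_F$, and by \eqref{dyn} the brackets are $C^{k+1}$. By induction, $\nu_F$ is $C^\infty$.
\end{proof}

For a scalar control we obtain the following form of \cite[Theorem V.2]{AMS}, together with a criterion for $E$ to be finite.

\begin{corollary}\label{cor}
Let {\bf (H0)} and {\bf (H1)} hold with $m=1$ and $U=[u_{\min},u_{\max}]$. Let $\f\in\G$ and let $u$ be an extremal. Outside a closed countable set $E$, the zero set of $\Psi$ is a union of open intervals on which
\[
h_{101}=\int_\Omega p\,[f_1,[f_0,f_1]]\,d\mu\ne0.
\]
After modification on a null set, $u$ is smooth on these intervals, lies in $(u_{\min},u_{\max})$ and satisfies \eqref{scalar}. Moreover, $E$ has no accumulation point at which $h_{101}>0$. In particular, if $h_{101}>0$ on $\{\Psi=0\}$, then $u$ has finitely many arcs.
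\end{corollary}

\begin{proof}
Only the assertion on accumulation points remains to be proved. Take $E\subset\{\Psi=0\}$ as in the proof of Theorem \ref{main}. Suppose that $E$ accumulates at $t_*$, say from the right, and that $h_{101}(t_*)>0$. Near $t_*$ we have $\ddot\Psi=h_{101}(u-\nu)$, where $\nu:=\nu_U$. Since zeros of $\Psi$ accumulate at $t_*$, we have $\Psi(t_*)=\dot\Psi(t_*)=0$ and $\nu(t_*)\in U$.

It suffices to show that $u_{\min}<\nu<u_{\max}$ on some interval $(t_*,t_1)$, where we may take $\Psi(t_1)=0$. Indeed, $|\Psi|$ is then strictly convex on each component of $\{\Psi\ne0\}$ in that interval and vanishes at its ends, so there is no such component. This gives $(t_*,t_1)\subset O_U$, a contradiction.

We need only consider the case where $\nu(t_*)$ is an endpoint of $U$, say $u_{\max}$. The same convexity argument gives $\Psi\ge0$ on $[t_*,t_1]$ for a nearby zero $t_1$ of $\Psi$. So $u\in\{u_{\max},\nu\}$ a.e.\ there. Let $Y:=(1,u_{\max})$ and $\gamma_k:=D_Y^kX_{01}$. Then $\gamma_1=h_{101}(u_{\max}-\nu)$, whence $|u-u_{\max}|\le C|\gamma_1|$ and
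\[
\dot\gamma_k=\gamma_{k+1}+O(|\gamma_1|).
\]
By Proposition \ref{nochain}, there is a first $k$ with $\gamma_k(t_*)\ne0$, and $k\ge2$. Repeated integration and Gr\"onwall's inequality yield
\[
\gamma_1(t)=\gamma_k(t_*)\frac{(t-t_*)^{k-1}}{(k-1)!}+O\big((t-t_*)^k\big).
\]
Thus $\gamma_1$ has a strict sign just after $t_*$. It cannot be negative, since $\ddot\Psi\le\gamma_1$ would then give $\Psi<0$. Hence $\nu<u_{\max}$ just after $t_*$, as required.
\end{proof}

\section{Examples}\label{examples}

\subsection{The role of the assumptions}

{\it Genericity cannot be dropped.} Let $n=m=1$, let $\mu$ be Lebesgue measure on $[0,1]$, and consider $\dot x=\omega x+u$. Given any measurable control $u^*$, with state $x^*$, put $g(x,\omega):=(x-x^*(T,\omega))^2$. Then $J[u]=0$ exactly when
\[
\int_0^Te^{\omega(T-t)}(u-u^*)\,dt=0\qquad\text{for all }\omega\in[0,1],
\]
that is, when $u=u^*$. So every measurable control is the unique minimizer for some analytic data.

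\medskip
{\it The support must be infinite.} Let $\supp(\mu)=\{\omega_1,\dots,\omega_q\}$, with $n,m$ arbitrary and $x_0=0$. Fix an interior point $u^0$ of $U$, and consider
\[
\dot x=\Lambda(\omega)x+(u_1-u_1^0)(1,\dots,1)^\top,\qquad g=|x|^2.
\]
Here the matrices $\Lambda(\omega_i)$ are diagonal, and their $nq$ diagonal entries are distinct. The joint system in $\R^{nq}$ is controllable. So there is an $nq$-dimensional space of bounded variations of $u^0$, supported in $[T/2,T]$, that is mapped isomorphically onto the final states. Fix a small ball of admissible variations in this space.

Now perturb the data slightly, and add an arbitrary, uniformly small, measurable function to the control on $[0,T/2]$. By Brouwer's theorem, the image of the ball still contains a fixed neighborhood of $0$. Hence each $x(T,\omega_i)$ can be placed, simultaneously, at a minimum point of the perturbed $g(\cdot,\omega_i)$ over a ball containing all trajectories. The resulting control is optimal. Thus, on an open set of data, there are minimizers with no continuous representative on any subinterval of $[0,T/2]$. In $\D^c$, the conclusion of Theorem \ref{main} therefore holds if and only if $\supp(\mu)$ is infinite. These minimizers have $p\equiv0$, a case that does not arise in the time-optimal problems of \cite{BS,BCS}.

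\medskip
{\it Singular arcs survive.} Take $\dot x^1=u$, $\dot x^2=(x^1)^2$, with the second coordinate as cost, for every $\omega$. Let $U=[-1,1]$ and $x_0=0$. The unique minimizer is $u=0$, and $h_{101}=2$, $h_{001}=0$ for all controls. For nearby data, $h_{101}>|h_{001}|$. Along a minimizer, $|\Psi|$ is then strictly convex wherever it is nonzero, so its zero set is connected or empty. The minimizer is also weakly close to $0$, so this set is an interval covering most of $[0,T]$. Case (ii) of Theorem \ref{main} thus occurs on an open set of data.

\subsection{The sterile insect technique}

The model in \cite[Section VI]{AMS} has state $(A,F,M,M_s,Z)$ and dynamics
\[
\begin{gathered}
\dot A=\frac{\alpha MF}{M+\gamma M_s}\Big(1-\frac Ak\Big)-(\mu_A+\nu)A,\qquad
\dot F=r\nu A-\mu_FF,\\
\dot M=(1-r)\nu A-\mu_MM,\qquad\dot M_s=u-\mu_sM_s,\qquad\dot Z=c_1u,
\end{gathered}
\]
where we keep the notation of that paper for the parameters. The cost is $g=Z+c_2(F+M)$, and $0\le u\le u_{\max}$. All parameters are positive, $r<1$, and five of them are uniformly distributed on a box. For the initial state of \cite{AMS}, all trajectories satisfy $0<A<k$, $F,M>0$ and $M_s\ge0$. After a cutoff away from the reachable set, the data fall under {\bf (H1)}(ii).

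The Jacobian of the $(A,F,M)$ block has nonnegative off-diagonal entries. Integrating \eqref{adjoint} backwards therefore gives $p_A<0$ for $t<T$. Hence, for every control,
\[
h_{101}=-\int_\Omega p_A\,\frac{2\alpha\gamma^2MF}{(M+\gamma M_s)^3}\Big(1-\frac Ak\Big)d\mu>0\quad\text{on }[0,T),
\qquad\Psi(T)=-c_1\ne0.
\]
So $h_{101}>0$ on $\{\Psi=0\}$. By Lemma \ref{cont} and compactness, this persists for nearby data with the same $x_0$ and $T$. Corollary \ref{cor} shows that, for generic data near this model, every extremal is a finite concatenation of bang arcs and singular arcs given by \eqref{scalar}. We do not claim that the unperturbed model belongs to $\G$.

\section{Conclusions}\label{concl}

For generic smooth data satisfying {\bf (H0)} and {\bf (H1)}, bang arcs and the feedbacks \eqref{even}--\eqref{odd} describe every extremal of $(P)$ outside a closed countable set of times. For one input, the nonvanishing condition in \cite{AMS} becomes a conclusion, and the number of arcs is finite when the denominator is positive on the zero set of the switching function. The proof uses oscillations of a small part of the ensemble, and so needs no bound on the dimension of the phase space. It leaves open whether the conclusion holds on an open dense set of data, and whether, for fixed $x_0$ and $T$, the minimizer of a $C^\infty$-generic problem always has finitely many arcs.

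\end{document}
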